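# STEP SIZE BARRIERS FOR GENERAL VISCOSITY EXPLICIT RULES FOR THE SUM OF TWO MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract** The general viscosity explicit rule of Cholamjiak, Suantai and Sunthrayuth evaluates a forward–backward operator twice per iteration, with step size $r<2\alpha$, where $\alpha$ is the constant of inverse strong monotonicity. We ask how large $r$ can be if an iteration makes $m$ evaluations with the same step, at affine combinations of the points already computed, and returns the last value. For general monotone inclusions, the largest admissible $r/\alpha$ has exact order $\log^2m$. For least squares with a convex penalty, it has exact order $m^2$. Both barriers hold even for adaptively chosen weights. For penalized least squares and fixed weights we also find sharp constants. A rule that guarantees strict descent exists if and only if $r/\alpha<s_m$, where $s_m\sim2m^2/\pi^2$ is given by a recurrence. For the original two-stage rule, the best convergence threshold is $r=4\alpha$.

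**Keywords** Monotone operator, viscosity explicit rule, step size, lower bound, strong convergence.

**MSC(2020)** 47H05, 47J25, 65K05, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is $\alpha$-inverse strongly monotone and $B$ is maximal monotone. We consider the *variational inclusion problem*

$$0\in(A+B)z,\tag{1.1}$$

and assume that its solution set $\Omega$ is nonempty. For every $r>0$, $\Omega$ is the fixed point set of

$$T=(I+rB)^{-1}(I-rA).$$

The forward–backward algorithm $x_{n+1}=Tx_n$ converges weakly when $r<2\alpha$ (see [2]). We call $s=r/\alpha$ the *normalized step*.

Marino and Xu [13] obtained strong convergence for nonexpansive mappings by means of a contraction $h$ and a strongly positive operator $G$. Marino et al. [12] added a predictor to that scheme. Cholamjiak, Suantai and Sunthrayuth [5] carried the resulting rule over to (1.1). Their iteration can be written as

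$$x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nG)T_n\big((1-\lambda_n)x_n+\lambda_nT_nx_n\big),\tag{1.2}$$

where $T_n$ has step $r_n$ and, in their notation, $\lambda_n=(1-t_n)(1-\beta_n)$. Their strong convergence theorem requires $\limsup r_n<2\alpha$, the same bound as without a predictor.

Longer steps are known in other schemes. Giselsson [8] and Bartz et al. [1] allow $r<4\alpha$ by replacing $T$ with an under-relaxation of $T$. Bok and Altschuler [3] mix long and short proximal gradient steps. Chebyshev methods with $m$ stages take steps of order $m^2$ on quadratic functions, and Eftekhari et al. [7] apply them to smooth minimization. These results do not say how long a step the predictor in (1.2), or a better predictor, can support.

To pose this question, define an *explicit rule with $m$ stages* to be a map $S$ of the form

$$p_0=x,\qquad y_j=\sum_{i<j}w_{ji}p_i,\qquad p_j=Ty_j\quad(1\le j\le m),\qquad Sx=p_m,\tag{1.3}$$

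with real weights satisfying $\sum_iw_{ji}=1$. The weights may depend on $s$. Unless stated otherwise, they depend on nothing else. The associated viscosity iteration is

$$x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nG)Sx_n.\tag{1.4}$$

Thus (1.2) is the case $m=2$. We call $s$ *admissible* for a class of problems if some rule makes (1.4) converge strongly to a solution on the whole class, under the standing assumptions of Section 2.

We prove that, for the general problem (1.1), the supremum of the admissible steps with $m$ stages lies between

$$(\log m/75)^2\qquad\text{and}\qquad2+9\log^2(4m).$$

For least squares with an arbitrary convex penalty, it lies between $s_m$ and $\csc^2(\pi/4m)$. Here $s_m\sim2m^2/\pi^2$ is determined by

$$0=\xi_0<\xi_1<\dots<\xi_m=1,\qquad s_m(\xi_j-\xi_{j-1})^2=2\xi_j(1-\xi_{j-1}).\tag{1.5}$$

On this class, $s_m$ is the exact barrier for strict descent of the objective, for every $m$. We also find the exact convergence threshold of (1.2) on this class for each constant $\lambda\in[0,1)$. The results are then applied to the split feasibility problem and the LASSO problem.

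## 2. Preliminaries and lemmas

We make the following standing assumptions, as in [5].

- $G$ is bounded and linear, and $\langle Gx,x\rangle\ge\bar\gamma\|x\|^2$ with $\bar\gamma>0$.
- $h$ is a contraction with coefficient $\theta\in(0,1)$, and $0<\gamma<\bar\gamma/\theta$.
- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

We write $z^*$ for the unique point of $\Omega$ such that $\langle\gamma h(z^*)-Gz^*,z-z^*\rangle\le0$ for all $z\in\Omega$. Our counterexamples work for every sequence $\{\alpha_n\}$ as above. The letters $c,C$ denote positive constants that may change between occurrences.

**Lemma 2.1.** *Let $\Delta=y-y'$ and $\Pi=Ty-Ty'$. Then $\|\Pi\|\le\max\{1,s-1\}\|\Delta\|$, and*

$$\langle\Pi-\Delta,\Pi\rangle\le\frac{s}{4\mu}\|\mu\Delta-\Pi\|^2\qquad\text{for all }\mu>0.\tag{2.1}$$

*In (1.3) we have $\|y_j-x\|+\|p_j-x\|\le C\|x-Tx\|$, where $C$ depends only on $m$ and on bounds for $s$ and the weights.*

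**Proof.** Put $u=r(Ay-Ay')$, so that $\langle u,\Delta\rangle\ge\|u\|^2/s$ and $\|u\|\le s\|\Delta\|$. The first claim follows from $\|\Pi\|^2\le\|\Delta-u\|^2\le\|\Delta\|^2+(1-2/s)\|u\|^2$. By the monotonicity of $B$,

$$\langle\Pi-\Delta,\Pi\rangle\le-\langle u,\Pi\rangle\le\langle u,\mu\Delta-\Pi\rangle-\frac\mu s\|u\|^2.$$

Maximizing over $u$ gives (2.1). The last claim follows by induction from $y_j-x=\sum_iw_{ji}(p_i-x)$ and $\|p_j-x\|\le\|Ty_j-Tx\|+\|Tx-x\|$. □

**Lemma 2.2** ([18]). *Let $V_n\ge0$ and $V_{n+1}\le(1-\gamma_n)V_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $V_n\to0$.*

The next lemma adapts the usual viscosity argument to rules that need not be nonexpansive.

**Lemma 2.3.** *Let $S_n$ be rules with $m$ stages and uniformly bounded weights, whose steps $r_n$ lie in a compact subset of $(0,\infty)$. Let $\Psi:H\to[0,\infty]$ be finite on their ranges, and let $\vartheta\in(0,1)$. Suppose that*

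$$\|S_nx-z\|^2+\Psi(S_nx)+c\|x-T_nx\|^2\le\|x-z\|^2+\vartheta\Psi(v)+C_0\|x-v\|^2\tag{2.2}$$

*for all $n$, all $x,v\in H$ and all $z\in\Omega$. Then (1.4), with $S_n$ in place of $S$, converges strongly to $z^*$.*

**Proof.** Put $z=z^*$, $\zeta=\gamma h(z)-Gz$, $q_n=S_nx_n$ and $\varepsilon_n=\|x_n-T_nx_n\|$. For $n\ge2$, let

$$V_n=\|x_n-z\|^2+\vartheta\Psi(q_{n-1})+C_0\|x_n-q_{n-1}\|^2.$$

By (2.2), $\|q_n-z\|^2+\Psi(q_n)\le V_n-c\varepsilon_n^2$. We have $x_{n+1}=q_n+\alpha_ne_n$, where $e_n=\gamma h(x_n)-Gq_n$ satisfies $\|e_n\|^2\le C(1+V_n)$ and

$$2\langle e_n,q_n-z\rangle\le\gamma\theta V_n-(2\bar\gamma-\gamma\theta)\|q_n-z\|^2+2\langle\zeta,q_n-z\rangle.$$

Let $\tau=\bar\gamma-\gamma\theta$. For large $n$ we have $1-(2\bar\gamma-\gamma\theta)\alpha_n\ge\vartheta$, and hence

$$\begin{aligned}V_{n+1}&\le(1-2\tau\alpha_n)V_n-\vartheta c\varepsilon_n^2+2\alpha_n\langle\zeta,q_n-z\rangle+C\alpha_n^2(1+V_n)\\&\le(1-\tau\alpha_n)V_n+\alpha_n\delta_n,\end{aligned}$$

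where $\delta_n=2\langle\zeta,q_n-z\rangle+C\alpha_n-\vartheta c\varepsilon_n^2/\alpha_n$. Since $\delta_n\le\tau V_n/2+C$, the sequence $\{V_n\}$ is bounded.

Suppose that $\delta_n\ge\delta>0$ along a subsequence. Along it, $\varepsilon_n\to0$, and so $q_n-x_n\to0$ by Lemma 2.1. We may assume that $x_n\rightharpoonup\bar x$. The vectors

$$(x_n-T_nx_n)/r_n-Ax_n+AT_nx_n\in(A+B)T_nx_n$$

tend to zero in norm. Since $A+B$ is maximal monotone, $\bar x\in\Omega$. Hence $\delta\le2\langle\zeta,\bar x-z\rangle\le0$, a contradiction. Thus $\limsup\delta_n\le0$, and Lemma 2.2 applies. □

We shall use the following classical facts.

**Lemma 2.4** (see [4, 14]).

(i) *Let $F$ be holomorphic in the half-disc $\{|\zeta|<1,\ \operatorname{Re}\zeta>0\}$ and continuous on its closure. If $|F|\le M$ on the diameter and $|F|\le M_1$ on the arc, with $M_1\ge M>0$, then $\log|F(\zeta)|\le\log M+\frac4\pi|\zeta|\log(M_1/M)$.*

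(ii) *A real trigonometric polynomial $\varphi$ of degree at most $m$ with $|\varphi|\le\varphi(0)=1$ has no zero in $(-\pi/2m,\pi/2m)$.*

(iii) *If $P$ is a polynomial of degree at most $d$ and $t>b>a$, then*

$$|P(t)|\le e^{2d\sqrt{(t-b)/(b-a)}}\max_{[a,b]}|P|,\qquad\max_{[a,b]}|P|\le\frac{d+1}{\sqrt{b-a}}\|P\|_{L^2[a,b]}.$$

These are forms of the two-constants theorem, M. Riesz's lemma, and the Chebyshev and Nikolskii inequalities.

**Lemma 2.5.** *System (1.5) has a solution. For any $0=\xi'_0<\dots<\xi'_m=1$, there is $j$ with*

$$s_m(\xi'_j-\xi'_{j-1})^2\ge2\xi'_j(1-\xi'_{j-1}).$$

*In particular, $s_m$ is unique. Moreover, $s_m\ge2m^2/\pi^2$ and $s_m\sim2m^2/\pi^2$.*

**Proof.** For $x,\epsilon\in[0,1]$, let $F_\epsilon(x)$ be the minimum of $1$ and the larger root $y$ of $(y-x)^2=\epsilon y(1-x)$. This function is jointly continuous, and $F_\epsilon(x)>x$ when $\epsilon>0$ and $x<1$. By the intermediate value theorem, $F_\epsilon^{m-1}(0)=1-\epsilon$ for some $\epsilon\in(0,1]$. Then $s_m=2/\epsilon$, $\xi_j=F_\epsilon^j(0)$ for $j<m$, and $\xi_m=1$ solve (1.5).

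For $0\le x<y\le1$, the quantity

$$\frac{(y-x)^2}{y(1-x)}=\Big(1-\frac xy\Big)\Big(1-\frac{1-y}{1-x}\Big)$$

increases with $y$ and decreases with $x$. The first $j\ge1$ with $\xi_j'\ge\xi_j$ also has $\xi'_{j-1}\le\xi_{j-1}$, which proves the second claim.

Finally, $m\sqrt\epsilon$ is the integral of the step function equal to $(\xi_j(1-\xi_{j-1}))^{-1/2}$ on $(\xi_{j-1},\xi_j)$. This function is at most $(t(1-t))^{-1/2}$, whose integral is $\pi$. So $m\sqrt\epsilon\le\pi$, and the mesh of the partition is at most $\sqrt\epsilon\le\pi/m$. Dominated convergence gives $m\sqrt\epsilon\to\pi$. □

## 3. Main results

### 3.1. General monotone inclusions

The first example is built on the product of the two discs that describe the forward and backward steps. Huang et al. [10] studied such products for averaged operators. For long steps, the product surrounds a thin channel along the real axis, and the width of this channel produces the barrier.

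**Theorem 3.1.** *Let $s=r/\alpha\ge2+9\log^2(4m)$. There are a Hilbert space, linear operators $A,B$ as in (1.1) with $\Omega=\{0\}$, and a point $x_1$ with the following property. For $h=0$ and $G=I$, every iteration (1.4) with $m$ stages satisfies $\|x_n\|\to\infty$. This holds even if the weights are chosen anew at each iteration, with full knowledge of the problem.*

**Proof.** Write $k=|k|e^{i\psi}$ with $|\psi|\le\pi$, and consider the open set

$$U=\{k\in\mathbb C:|k|<1+(s-2)\sin^2(\psi/2)\},$$

which contains the open unit disc. For $k\in U\setminus\{0\}$, put

$$a(k)=\frac s2(1-e^{i\psi}),\qquad b(k)=\frac{1-a(k)}k-1.$$

Then

$$\operatorname{Re}a=\frac{|a|^2}s,\qquad\operatorname{Re}(1+b)=\frac{1+(s-2)\sin^2(\psi/2)}{|k|}>1.$$

Regard $H=L^2(U;\mathbb C)$, with area measure, as a real Hilbert space. Let $A$ and $B$ be multiplication by $a/r$ and $b/r$, the latter on its natural domain. Then $A$ is $\alpha$-inverse strongly monotone. The operator $B$ is monotone and $I+rB$ is onto, so $B$ is maximal. Moreover, $T$ is multiplication by $k$, so $\Omega=\{0\}$.

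Take $x_1\equiv1$. Whatever its weights, a rule multiplies its argument by a polynomial $R$ with $\deg R\le m$, $R(0)=0$ and $R(1)=1$. Hence

$$x_{n+1}=\prod_{i\le n}(1-\alpha_i)\,P,\qquad\deg P\le mn,\quad k^n\mid P,\quad P(1)=1.\tag{3.1}$$

Let $\nu=\log(4m)>1$, and let $Z$ be the closed disc $|k|\le2e$ with the open sector $|\psi|<\pi/(2\nu)$ removed. By concavity, $\sin^2(\pi/4\nu)\ge1/(2\nu^2)$. Since $1+9/2>2e$, the set $Z$ is a compact subset of $U$.

Let $M$, $M_0$ and $M_1$ be the maxima of $|P|$ on $Z$, on $|k|=2$ and on $|k|=2e$. Apply the maximum principle to $P$, to $P/k^n$, and to $P/k^{mn}$ on $|k|\ge2$. This gives

$$M\le M_1,\qquad M_0\ge2^n,\qquad M_1\le e^{mn}M_0.$$

The map $\zeta=(k/2e)^\nu$ takes the removed sector onto the half-disc, and $|k|=2$ corresponds to $|\zeta|=1/(4m)$. By Lemma 2.4(i),

$$\log\frac{M_0}M\le\frac1{\pi m}\log\frac{M_1}M\le\frac1{\pi m}\Big(\log\frac{M_0}M+mn\Big).$$

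Thus $\log(M_0/M)\le n/(\pi-1)$, and

$$M\ge2^ne^{-n/(\pi-1)}\ge e^{n/5}.$$

The mean value property gives $\|P\|_{L^2(U)}\ge cM$, with $c$ independent of $P$. The product in (3.1) is $e^{-o(n)}$, so $\|x_n\|\to\infty$. □

We now show that this order is attained. The predictor approximates an implicit step by a continuation argument of the kind used in the proof of Minty's theorem. Its error is corrected as in the hybrid extragradient method of Solodov and Svaiter [15].

**Theorem 3.2.** *For every $s\ge2$ there is an explicit rule with at most $e^{75\sqrt s}$ stages for which (1.4) converges strongly to $z^*$ on every problem (1.1) with $r/\alpha=s$.*

**Proof.** *Step 1. An inverse estimate.* Let $\mu=1+\tau^2$, where $s^{-1/2}\le\tau\le3\sqrt s$. In the notation of Lemma 2.1, put $u=\mu\Delta-\Pi$. Inequality (2.1) becomes

$$\tau^2\|\Pi\|^2\le\langle u,\Pi\rangle+\frac s4\|u\|^2.$$

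Hence $\|\Pi\|\le(\tau^{-2}+\sqrt s/(2\tau))\|u\|$. Since $\mu\Delta=u+\Pi$, we obtain

$$\|\Delta\|\le\frac{5\sqrt s}{\mu\tau}\|\mu\Delta-\Pi\|.\tag{3.2}$$

Let $N=\lceil20\pi\sqrt s\rceil$. Take equally spaced angles $\phi_0>\dots>\phi_N$ from $\arctan(3\sqrt s)$ to $\arctan(s^{-1/2})$, and put $\tau_i=\tan\phi_i$ and $\mu_i=1+\tau_i^2$. The spacing is at most $1/(40\sqrt s)$, and $d\mu/d\phi=2\mu\tau$ is increasing. Therefore

$$(\mu_i-\mu_{i+1})\frac{5\sqrt s}{\mu_i\tau_i}\le\frac14.\tag{3.3}$$

*Step 2. The predictor.* We claim that, for each $a\in H$, the equation

$$\mu_iy-Ty=(\mu_i-1)a$$

has a unique solution $J_ia$. We also claim that there is a map $Y_i$, formed from affine combinations and $3^i$ evaluations of $T$, such that

$$\|Y_i(a,y)-J_ia\|\le\tfrac18\|y-J_ia\|\qquad\text{for all }a,y\in H.$$

For $i=0$, take $Y_0(a,y)=((\mu_0-1)a+Ty)/\mu_0$. Since $\mu_0=1+9s$, this is a $\frac18$-contraction in $y$.

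Assume the claim for $i$, and consider the convex combination

$$a(y)=\frac{(\mu_{i+1}-1)a+(\mu_i-\mu_{i+1})y}{\mu_i-1}.$$

The equation at level $i+1$ is equivalent to $y=J_i(a(y))$. By (3.2) and (3.3), the right side is a $\frac14$-contraction in $y$. Its fixed point is $y^*=J_{i+1}a$, and

$$\begin{aligned}\|Y_i(a(y),y)-y^*\|&\le\tfrac18\|y-J_i(a(y))\|+\tfrac14\|y-y^*\|\\&\le\big(\tfrac5{32}+\tfrac14\big)\|y-y^*\|\le\tfrac12\|y-y^*\|.\end{aligned}$$

So we may take $Y_{i+1}(a,\cdot)$ to be the third iterate of $y\mapsto Y_i(a(y),y)$.

*Step 3. The rule.* Let $\ell=\lceil\log_8(4s^4)\rceil$. Starting from $x$, apply $Y_N(x,\cdot)$ exactly $\ell$ times to obtain $y$. Put

$$d=y-Ty,\qquad y'=x-sd,\qquad Sx=Ty'.$$

This is a rule of the form (1.3) with $\ell3^N+2\le e^{75\sqrt s}$ stages.

Let $y^*=J_Nx$ and $d^*=y^*-Ty^*$. Since $\mu_N=1+1/s$, we have $x-y^*=sd^*$. The map $I-T$ is $s$-Lipschitz, so

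$$\|y-y^*\|\le\frac{\|d^*\|}{4s^3}\le\frac{\|d\|+s\|y-y^*\|}{4s^3}.$$

Thus $\|y-y^*\|\le\|d\|/(2s^3)$. Put $d'=y'-Ty'$. From $y'-y=(y^*-y)+s(d^*-d)$ we get, in turn,

$$\|y'-y\|\le\|d\|/s,\qquad\|d'\|\le2\|d\|,\qquad\|x-Tx\|\le(2+s^2)\|d\|.$$

For $z\in\Omega$, (2.1) with $\mu=1$ gives $\langle d,y-z\rangle\ge(1-s/4)\|d\|^2$. The same holds for $d'$ and $y'$. Consequently,

$$\begin{aligned}\|y'-z\|^2&=\|x-z\|^2-2s\langle d,y'-z\rangle-s^2\|d\|^2\\&\le\|x-z\|^2-(s^2/2+2s-2)\|d\|^2,\\\|Sx-z\|^2&\le\|y'-z\|^2+(s/2-1)\|d'\|^2\\&\le\|x-z\|^2-(s^2/2)\|d\|^2.\end{aligned}$$

So (2.2) holds with $\Psi=0$, and Lemma 2.3 applies. □

Unused stages can be inserted in any rule, and every $s<2$ is admissible. Theorems 3.1 and 3.2 therefore give the two bounds of order $\log^2m$ stated in Section 1.

### 3.2. Penalized least squares

Let $\Phi=f+g$ have a minimizer. Here $f(x)=\frac12\|Ex-b\|^2$, the operator $E$ is bounded and linear with $\|E\|^2\le L$, and $g$ is proper, lower semicontinuous and convex. Take $A=\nabla f$, $B=\partial g$ and $\alpha=1/L$, so that $s=rL$. The operator $K=I-rE^*E$ satisfies $(1-s)I\le K\le I$.

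For the points in (1.3), define

$$D_j(v)=\tfrac12\|v-p_j\|^2+\Big\langle K\Big(y_j-\frac{v+p_j}2\Big),v-p_j\Big\rangle.$$

We have $(y_j-p_j)/r-\nabla f(y_j)\in\partial g(p_j)$. Adding the subgradient inequality to the exact expansion of $f$ at $p_j$ gives

$$r\Phi(v)-r\Phi(p_j)\ge D_j(v)\qquad\text{for all }v\in H,\tag{3.4}$$

with equality if $g=0$.

**Lemma 3.1.** *Consider a family of rules with $m$ stages and nonnegative weights, whose steps lie in $[\underline r,\bar r]\subset(0,\infty)$. Suppose that $D_m(x)\ge c\|x-Tx\|^2$ for all $x$, with a common $c>0$. Then $\Phi(Sx)<\Phi(x)$ for $x\notin\Omega$, and (2.2) holds for the family.*

**Proof.** The first claim is (3.4) with $v=x$. Put $\varepsilon=\|x-Tx\|$. The function $D_m$ is convex, and its gradient at $x$ is $x-p_m+K(y_m-x)$, of norm at most $C\varepsilon$. Hence (3.4) and Young's inequality give

$$\Phi(Sx)+c\varepsilon^2\le\Phi(v)+C\|x-v\|^2.\tag{3.5}$$

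Let $d_j=y_j-p_j$ and $z\in\Omega$. Since

$$D_j(z)=\langle d_j,z-p_j\rangle+\frac r2\big(\|E(z-y_j)\|^2-\|Ed_j\|^2\big),$$

inequality (3.4) gives $\langle d_j,p_j-z\rangle\ge r(\Phi(p_j)-\min\Phi)-C\varepsilon^2$. By induction in (1.3), $x-Sx=\sum_jc_jd_j$ with bounded $c_j\ge0$ and $c_m=1$. Since $\|p_j-Sx\|\le C\varepsilon$, it follows that

$$\|x-z\|^2-\|Sx-z\|^2\ge2\langle x-Sx,Sx-z\rangle\ge2\underline r(\Phi(Sx)-\min\Phi)-C\varepsilon^2.$$

Combine this with $N$ times (3.5), for large $N$. We obtain (2.2) with $\Psi=(N+2\underline r)(\Phi-\min\Phi)$ and $\vartheta=N/(N+2\underline r)$. □

We first settle the original rule.

**Theorem 3.3.** *For $0\le\lambda<1$, let*

$$s^*(\lambda)=1+\frac1{\max\{\lambda,1-2\lambda\}}.$$

(i) *If $(\lambda_n,r_nL)$ stays in a compact subset of $\{(\lambda,s):0\le\lambda<1,\ 0<s<s^*(\lambda)\}$, then (1.2) converges strongly to $z^*$ on every penalized least squares problem.*

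(ii) *For constant $\lambda$ and $s>s^*(\lambda)$, convergence fails for such a problem on $\mathbb R$.*

*The largest threshold is $s^*(1/3)=4$.*

**Proof.** (i) By (3.4), $D_2(p_1)+D_1(p_2)\le0$. Put $u=p_1-p_2$ and $u'=p_2-x$. Expanding, we find

$$\begin{aligned}D_2(x)&\ge D_2(x)+D_2(p_1)+D_1(p_2)\\&=\langle(I+\lambda K)u,u\rangle+\tfrac12\langle(I+(1-2\lambda)K)u',u'\rangle.\end{aligned}$$

Both operators are uniformly positive definite on the given parameter set, and $u+u'=Tx-x$. Lemmas 3.1 and 2.3 apply.

(ii) Take $f(x)=x^2/2$, $L=1$ and $h=0$, and put $\kappa=s-1$. If $\kappa\lambda>1$, take $g=0$ and $G=I$. Then $Sx=\kappa(\lambda s-1)x$. The factor equals $1+s(\kappa\lambda-1)>1$, so $|x_n|\to\infty$ from $x_1=1$.

Otherwise $\kappa(1-2\lambda)>1$. Choose $\eta\in(0,1)$ with $\kappa(1-2\lambda-\eta)\ge1$. Let $g$ be the indicator function of $[-1,1]$ and let $G=\eta I$. For $x\in[1-\eta,1]$, we have $Tx=-1$ and $y_2\ge1/\kappa$, so $Sx=-1$. Since $S$ is odd, the initial point $x_1=1$ gives $x_{n+1}=(-1)^n(1-\eta\alpha_n)$. □

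For general $m$, take a solution of (1.5) and put

$$\delta_j=\xi_j-\xi_{j-1},\qquad\tau_j=\frac{\delta_j}{1-\xi_{j-1}},\qquad\sigma_j=\frac{\delta_j}{\xi_j}.$$

Then $\tau_j,\sigma_j\in(0,1]$, $\tau_j\sigma_j=2/s_m$ and $\sigma_1=\tau_m=1$. Starting from $a_0=\bar a_0=x$, define

$$\begin{cases}y_j=\dfrac{s_m(1-\sigma_j)\bar a_{j-1}+(s_m\sigma_j-1)a_{j-1}}{s_m-1},\qquad p_j=Ty_j,\\[2mm]a_j=(1-\tau_j)a_{j-1}+\tau_jp_j,\qquad\bar a_j=y_j+(p_j-y_j)/s_m,\end{cases}\tag{3.6}$$

and set $Sx=p_m$. All combinations in (3.6) are convex. For $m=2$, this is the rule in (1.2) with $\lambda=1/3$.

**Theorem 3.4.** *If $0<s<s_m$, then on every penalized least squares problem the rule (3.6) satisfies $\Phi(Sx)<\Phi(x)$ for $x\notin\Omega$, and (1.4) converges strongly to $z^*$. If $s>s_m$, this iteration diverges for such a problem on $\mathbb R$.*

**Proof.** We combine the inequalities (3.4) in a pattern related to that of Kim and Fessler [11]. Put $\omega_j=\xi_j/(1-\xi_j)$ for $0\le j<m$. Let $\eta_0=1$ and $\eta_j=\omega_j-\omega_{j-1}>0$ for $1\le j<m$. Set

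$$\Sigma=\sum_{i=0}^{m-1}\eta_iD_m(p_i)+\sum_{j=1}^{m-1}\omega_jD_j(p_{j+1}).$$

Apply (3.4) to every term except $D_m(p_0)$. The values of $\Phi$ cancel, so $D_m(x)\ge\Sigma$. We claim that

$$2\Sigma=\sum_{i=0}^{m-1}\eta_i\,\mathcal N(p_i-p_m)+\sum_{j=1}^{m-1}\omega_j\,\mathcal N(p_{j+1}-p_j),\tag{3.7}$$

where $\mathcal N(u)=\|u\|^2+\langle Ku,u\rangle/(s_m-1)$.

The terms without $K$ agree. After the $y_j$ are expressed through the $p_i$, the difference of the two sides is $\sum c_{ij}\langle Kp_i,p_j\rangle$, with fixed symmetric coefficients. It therefore suffices to prove that $\Sigma=0$ when $p_0,\dots,p_m$ are arbitrary real numbers and $K=1-s_m$.

In that case $D_j(v)/s_m=\frac12(v^2-p_j^2)+\bar a_j(p_j-v)$. Since $\eta_j/(1+\omega_j)=\tau_j$, we have $\sum_{i<m}\eta_ip_i=a_{m-1}/\delta_m$ and $\sum_{i<m}\eta_i=1/\delta_m$. Also $a_m=p_m$. Put $e_j=(a_j-a_{j-1})/\delta_j$. Then (3.6) gives

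$$p_j-p_{j+1}=(1-\xi_j)(e_j-e_{j+1}),\qquad\xi_j\bar a_j-\xi_{j-1}\bar a_{j-1}=\delta_j\frac{a_j+a_{j-1}}2.$$

Summing by parts, we obtain

$$\begin{aligned}\frac\Sigma{s_m}&=\frac{a_0^2-a_m^2}2+\bar a_me_m+\sum_{j=1}^{m-1}\xi_j\bar a_j(e_j-e_{j+1})\\&=\frac{a_0^2-a_m^2}2+\sum_{j=1}^m\frac{a_j^2-a_{j-1}^2}2=0.\end{aligned}$$

This proves (3.7).

If $s<s_m$, then $\mathcal N(u)\ge\frac{s_m-s}{s_m-1}\|u\|^2$. Hence $D_m(x)\ge c\|p_0-p_1\|^2$, and Lemmas 3.1 and 2.3 apply.

If $s>s_m$, take $f(x)=x^2/2$, $L=1$ and $g=0$. Then $r(\Phi(x)-\Phi(Sx))=\Sigma<0$ for $x\ne0$. So $S$ is multiplication by a number of modulus greater than one, and (1.4) diverges for $h=0$, $G=I$ and $x_1=1$. □

Next we prove that no other choice of weights, of any signs, extends the range of strict descent. The proof uses the duality of performance estimation [6, 16]. Grimmer et al. [9] and Vernimmen et al. [17] eliminate the weights from such dual certificates to prove the optimality of methods for smooth minimization. The recurrence (1.5) also resembles the one for the lemniscate method treated in [9].

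**Theorem 3.5.** *Let $s\ge s_m$, and fix any explicit rule with $m$ stages. On $H=\mathbb R^m$, take $f=\frac12\|\cdot\|^2$ and $r=s$. There are a convex piecewise affine function $g$ and a point $x\notin\Omega$ such that $\Phi(Sx)\ge\Phi(x)$.*

**Proof.** *Step 1. Reduction to a finite system.* Here $K=(1-s)I$. Put $p_0=0$, regard $p_1,\dots,p_m\in\mathbb R^m$ as unknowns, and define $y_j=\sum_iw_{ji}p_i$. We seek these vectors and numbers $\phi_0,\dots,\phi_m$ such that

$$\sum_j\|p_j\|^2=1,\qquad\phi_m\ge\phi_0,\qquad\phi_i-\phi_j\ge D_j(p_i)\quad(j\ge1,\ i\ne j).\tag{3.8}$$

Given a solution, define $s\Phi=\max_{j\ge1}(\phi_j+D_j)$. Each $D_j$ has Hessian $sI$, so $g=\Phi-f$ is a maximum of affine functions. We have $s\Phi(p_j)=\phi_j$ for $j\ge1$, and $s\Phi(0)\le\phi_0$. Moreover,

$$K(y_j-p_j)=\nabla D_j(p_j)\in s\,\partial\Phi(p_j),$$

which says that $p_j=Ty_j$. Thus $x=0$ satisfies $Sx=p_m$ and $\Phi(Sx)\ge\Phi(x)$. It is not a minimizer, since otherwise every $p_j$ would vanish.

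*Step 2. Duality.* Suppose that (3.8) has no solution. Its inequalities are linear in $\phi$ and in the Gram matrix of the $p_j$. This matrix ranges over the compact convex set of positive semidefinite matrices of trace one.

Associate the inequalities with the edges $0\to m$ and $j\to i$ $(j\ge1,\ i\ne j)$ of a directed graph. Strict separation of a compact convex set from a polyhedral cone yields edge weights $\Lambda_{ji}\ge0$ with two properties. Inflow equals outflow at each vertex, because $\phi$ is unrestricted. Also,

$$\sum_{j\ge1}\sum_{i\ne j}\Lambda_{ji}D_j(p_i)>0$$

for every nonzero choice of real numbers $p_1,\dots,p_m$. The graph is strongly connected. By adding a small positive circulation and rescaling, we may assume that all edge weights are positive and that $\Lambda_{0m}=1$.

Define the $m\times m$ matrix $\mathcal L$ by $(\mathcal Lp)_j=\sum_i\Lambda_{ji}(p_j-p_i)$, with $p_0=0$. Its off-diagonal entries are negative and its row sums are positive. Its column sums are $0,\dots,0,1$. For scalars,

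$$D_j(p_i)=\frac s2(p_i^2-p_j^2)+\big(p_j+(s-1)y_j\big)(p_j-p_i).$$

Using the balance of the flow, we conclude that

$$\sum_{j=1}^m\big(p_j+(s-1)y_j\big)(\mathcal Lp)_j>\frac s2p_m^2\qquad\text{for all }p\in\mathbb R^m\setminus\{0\}.\tag{3.9}$$

*Step 3. Eliminating the weights of the rule.* For $1\le t\le m$, let $N^{(t)}$ be the inverse of the principal submatrix of $\mathcal L$ on $\{t,\dots,m\}$. This submatrix is strictly diagonally dominant with negative off-diagonal entries, so $N^{(t)}$ has positive entries. Put $v_{t-1}=N^{(t)}_{mm}$ and $v_m=0$. The column sums of $\mathcal L$ show that $v_0=1$.

Fix $t$ and write $N=N^{(t)}$. The block inversion formula gives

$$v_{t-1}-v_t=\frac{N_{mt}N_{tm}}{N_{tt}}>0.\tag{3.10}$$

We need three estimates:

$$N_{mt}^2<\frac2sN_{tt},\qquad N_{tm}\le v_{t-1},\qquad\frac{N_{tm}}{N_{tt}}\le1-v_t.\tag{3.11}$$

For the first, take $p_j=0$ for $j<t$ and $p_j=N_{jt}$ for $j\ge t$. Then $y_j=0$ for $j\le t$, while $(\mathcal Lp)_t=1$ and $(\mathcal Lp)_j=0$ for $j>t$. So the left side of (3.9) is $N_{tt}$, whatever the weights $w_{ji}$ are.

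For the second, let $j$ maximize $N_{jm}$. Since the row sums are positive, $\sum_{i\ge t}\mathcal L_{ji}N_{im}>0$. This forces $j=m$.

The third is trivial for $t=m$. For $t<m$, put $u_j=N_{tj}/N_{tt}$. For each $i>t$ we have $\sum_{j\ge t}u_j\mathcal L_{ji}=0$ and $\sum_{j\ge t}\mathcal L_{ji}\ge\mathbf 1_{\{i=m\}}$. Since $u_t=1$,

$$\sum_{j>t}(1-u_j)\mathcal L_{ji}\ge\mathbf 1_{\{i=m\}}.$$

Multiplying by $N^{(t+1)}_{im}$ and summing over $i>t$ gives $1-u_m\ge v_t$, as required.

By (3.10) and (3.11),

$$s(v_{t-1}-v_t)^2<2v_{t-1}(1-v_t)\qquad(1\le t\le m).$$

Since $s\ge s_m$, the numbers $\xi'_t=1-v_t$ contradict Lemma 2.5. □

Giving up descent cannot change the order $m^2$.

**Theorem 3.6.** *Take $g=0$, $b=0$, $L=1$, $h=0$ and $G=I$.*

(i) *If $s>\csc^2(\pi/4m)$, then each rule with $m$ stages and fixed weights makes (1.4) diverge for some least squares problem on $\mathbb R$.*

(ii) *If $s>10m^2$, there are a single least squares problem and an initial point for which (1.4) diverges under every choice of weights, including adaptive choices.*

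**Proof.** (i) For $f(x)=\mu x^2/2$ with $0<\mu\le1$, we have $Sx=R(1-s\mu)x$, where $\deg R\le m$, $R(0)=0$ and $R(1)=1$. If $|R|\le1$ on $[1-s,1]$, then Lemma 2.4(ii) applies to $\varphi(t)=R(1-s\sin^2(t/2))$. This function vanishes where $\sin^2(t/2)=1/s$, which forces $s\le\csc^2(\pi/4m)$. So $|R(1-s\mu)|>1$ for some $\mu$, and the iteration diverges.

(ii) Let $H=L^2[1-s,-9]$, let $E$ be multiplication by $\sqrt{(1-k)/s}$, and take $x_1\equiv1$. Then $T$ is multiplication by $k$, and (3.1) holds. Apply Lemma 2.4(iii) to $P/k^n$ at $t=1$. Since $s-10>10(m-1)^2$, its maximum modulus on the interval is at least $e^{-2n}$. Therefore $\|P\|_{L^2}\ge c(9/e^2)^n/(mn+1)$, and $\|x_n\|\to\infty$. □

We add three remarks on the scope of these results.

(1) For $m=2$, the number $4$ is the exact convergence barrier on penalized least squares among all fixed real weights. Indeed, if $\lambda\notin[0,1)$ and $s>2$, the factor $\kappa(\lambda s-1)$ in the proof of Theorem 3.3 has modulus greater than one.

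(2) For $m\ge3$, the number $s_m$ is exact for strict descent and for the convergence of (3.6). We have not proved that it is the exact convergence barrier among all rules. The ratio of the upper bound $\csc^2(\pi/4m)$ to $s_m$ tends to $8$.

(3) Theorem 3.2 serves to show that the order in Theorem 3.1 is sharp. Its rule is too expensive for computation, and its constant has not been optimized.

## 4. Some Applications

We now return to the two problems treated in [5].

### 4.1. The split feasibility problem

Let $C$ and $Q$ be nonempty closed convex sets and let $E\ne0$ be bounded and linear. The problem is to find $x\in C$ with $Ex\in Q$. When it is consistent, it is an instance of (1.1) with $\alpha=1/\|E\|^2$ and

$$T=P_C\big(I-rE^*(I-P_Q)E\big).$$

If $Q=b+V$ for a closed subspace $V$, the forward operator is the gradient of the least squares function $\frac12\|P_{V^\perp}(Ex-b)\|^2$. Theorems 3.2 and 3.4 give the following result.

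**Theorem 4.1.** *Suppose that the problem is consistent, and put $s=r\|E\|^2$. For every $s\ge2$, the rule of Theorem 3.2 makes (1.4) converge strongly to a solution. If $Q$ is affine and $0<s<s_m$, so does the rule (3.6).*

The counterexamples in Theorems 3.3, 3.4 and 3.6 are consistent split feasibility problems with $Q=\{0\}$. So the threshold $s^*(\lambda)$ and the order $m^2$ are sharp for affine $Q$.

### 4.2. The LASSO Problem

Let $H=\mathbb R^d$ and $E\ne0$. Let $g$ be either a positive multiple of $\|\cdot\|_1$ or the indicator function of an $\ell_1$-ball. Since every rule ends with an evaluation of $T$, the point $Sx$ is soft-thresholded in the first case and feasible in the second. Theorems 3.3 and 3.4 apply to both forms.

**Theorem 4.2.** *For either form of the LASSO problem, iteration (1.2) with $\lambda_n=1/3$ converges to a solution whenever*

$$0<\inf r_n\le\sup r_n<4/\|E\|^2.$$

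*With the rule (3.6), iteration (1.4) converges to a solution whenever $0<r<s_m/\|E\|^2$.*

For $\lambda<1/3$, the counterexample in Theorem 3.3 can be taken to be a constrained LASSO problem. We do not claim sharpness within the smaller class in which $g$ is a multiple of $\|\cdot\|_1$.

## 5. Numerical Example

Table 1 lists the first solutions of (1.5), together with the upper bound of Theorem 3.6(i).

**Table 1.** Step size bounds for penalized least squares.

| $m$ | $s_m$ | $\csc^2(\pi/4m)$ |
|---|---|---|
| 1 | $2$ | $2$ |
| 2 | $4$ | $6.828$ |
| 3 | $8\cos^2(\pi/7)\approx6.494$ | $14.928$ |
| 4 | $6+2\sqrt3\approx9.464$ | $26.274$ |

**Example 5.1.** Minimize $x^2/2$ subject to $|x|\le1$, using two stages and $r=7/2$. The solution is $0$. Since $s^*(1/4)=s^*(1/2)=3$ and $s^*(1/3)=4$, only the middle one of the following three weights is below its threshold.

- For $\lambda=1/4$, the orbit of $1$ under $S$ is $1,-1,1,-1,\dots$
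- For $\lambda=1/3$, it is $1,-\frac56,\frac59,-\frac5{54},-\frac{25}{648},\dots$, and each further term is $\frac5{12}$ times the preceding one.
- For $\lambda=1/2$, the point $\frac59$ is a fixed point of $S$, although it is not a solution.

## 6. Conclusions

The predictor of a viscosity explicit rule permits steps beyond $2\alpha$, by an amount that depends on the class of problems. With $m$ stages, the largest admissible step has order $\alpha\log^2m$ for monotone inclusions and order $\alpha m^2$ for penalized least squares. In the latter class, $s_m\alpha$ is the exact limit for strict descent with fixed weights, and $4\alpha$ is the exact limit for convergence of the two-stage rule with fixed weights. The order for split feasibility problems with a general convex set $Q$ is left open.
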